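# Worst-Case Degrees of Freedom of Homogeneity Pursuit with Many Gaussian Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Homogeneity pursuit shrinks the columns of a sparse rank-$r$ coefficient matrix toward $K$ centres learned from the same data. We ask how many degrees of freedom this search can use when the true columns need not form $K$ groups. We study global minimizers in the Gaussian linear model with orthogonal design. The number of responses tends to infinity first, and then $\rho=\min(r,K)$ grows. The answer is a staircase: for every fixed integer $k\ge1$, if $\binom{\rho}{k}\le K=o(\rho^{k+1})$, the worst case per response is $\{k/(k+1)+o(1)\}\rho$. In particular, it is asymptotic to $K/2$ when $K\le r$, although a group label carries only $\log K$ nats. In the same many-response limit, this worst case determines exactly which James–Stein fusion rules are never worse than sparse reduced-rank regression.

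## 1 Introduction

A regression with many responses can be estimated accurately when the responses share structure. Sparse reduced-rank regression (SRRR) assumes that they depend on a few combinations of a few covariates (Bunea et al., 2012). Homogeneity assumes that the coefficients fall into a few groups (Price and Sherwood, 2018; She et al., 2022). Dong, Xu and Guan (2025) combine the two by adding to SRRR a fusion penalty, the $K$-means cost of the columns. Their error bound can improve on that of SRRR when the true groups are tight. Otherwise it returns to the SRRR rate, up to a logarithm.

A comparison of rates cannot tell whether fusion does harm when the groups are not tight. That depends on how much noise is fitted in choosing the groups, which is measured by the degrees of freedom (Stein, 1981; Efron, 1986). These have been computed for reduced-rank estimators (Mukherjee et al., 2015). For discontinuous estimators they contain a boundary term (Tibshirani, 2015; Mikkelsen and Hansen, 2018). The closest earlier work is Hofmeyr (2020), who derives this term for $K$-means and approximates it for model selection, without determining how large it can be.

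The possible answers are far apart. With exactly $K$ distinct columns, the search costs $O(\log K)$ per response as the number of responses grows. At a fixed problem size, least squares over a closed nonconvex set has unbounded degrees of freedom (Janson et al., 2015). In between, the $K$-means Hessian of Pollard (1982) immediately gives a limiting ceiling of $\rho=\min(r,K)$ per response. To our knowledge, the actual worst case has not been determined.

We address this question for Gaussian errors, orthogonal design and global minimizers, as the number of responses tends to infinity. Write $\Lambda(r,K)$ for the worst-case cost of the search per response. We obtain three results. First, $\Lambda(r,K)\sim K/2$ when $r\ge K\to\infty$, and for every fixed real $\kappa\ge1$,
$$
\lim_{r\to\infty}\frac{\Lambda(r,\lfloor r^\kappa\rfloor)}{r}=\frac{\lfloor\kappa\rfloor}{\lfloor\kappa\rfloor+1}.
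$$
Second, we express the worst-case degrees of freedom of the estimator of Dong et al. in terms of $\Lambda$, at every penalty level. Third, for a sparse low-rank truth, a James–Stein fusion rule with constant $\tau$ is never worse than SRRR in the limit if and only if $\tau\le2(r-\Lambda)$.

Section 2 reduces the problem to a finite geometric one. Section 3 states the results, Section 4 constructs the extremal examples, and Section 5 lists what remains open. The other proofs are in the appendices.

**Notations.** We write $|\cdot|$ for a Euclidean or Hilbert norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,0}$ for the number of nonzero rows. The orthogonal projection onto $U$ is $P_U$.

## 2 Problem Formulation

### 2.1 Basic model setups

Throughout, $\mathbf Y=\mathbf X\mathbf B^*+\mathbf E$, where $\mathbf B^*=[\beta_1^*,\dots,\beta_m^*]\in\mathbb R^{p\times m}$ and $\mathbf X^\top\mathbf X=n\mathbf I_p$. The errors are independent $N(0,\sigma^2)$ with $\sigma$ known. We measure coefficients in units of $\sigma/\sqrt n$. The least squares matrix $\widetilde{\mathbf B}$ then has columns $\tilde\beta_j=\beta_j^*+z_j$, with independent $z_j\sim N(0,\mathbf I_p)$.

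Fix $1\le r\le s\le p$ and $K\ge2$, and let
$$
P_{km}(\mathbf B)=\min_{c_1,\dots,c_K}\sum_{j=1}^m\min_i|\beta_j-c_i|^2 .
$$
In this model the penalized estimator of Dong et al. (2025) is a measurable global minimizer
$$
\widehat{\mathbf B}_\lambda\in\arg\min\ \|\widetilde{\mathbf B}-\mathbf B\|_F^2+\lambda P_{km}(\mathbf B)\quad\text{s.t. }\|\mathbf B\|_{2,0}\le s,\ \operatorname{rank}(\mathbf B)\le r. \tag{2.1}
$$
The value $\lambda=0$ gives SRRR, and $\lambda=\infty$ imposes $P_{km}(\mathbf B)=0$. Put $\alpha=\lambda/(1+\lambda)\in[0,1]$. The degrees of freedom of an estimator are
$$
\operatorname{df}(\widehat{\mathbf B})=\sigma^{-2}\sum_{i,j}\operatorname{Cov}\{(\mathbf X\widehat{\mathbf B})_{ij},\mathbf Y_{ij}\}=\sum_j\mathbb E\langle z_j,\hat\beta_j\rangle .
$$

We also consider a data-driven amount of fusion, modelled on James and Stein (1961). Let $\overline{\mathbf B}_0$ replace each column of $\widehat{\mathbf B}_0$ by its centre in an optimal $K$-means clustering. For $\tau>0$, set
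$$
\widehat{\mathbf B}^{(\tau)}=\widehat{\mathbf B}_0-\min\Big\{1,\frac{\tau m}{P_{km}(\widehat{\mathbf B}_0)}\Big\}\big(\widehat{\mathbf B}_0-\overline{\mathbf B}_0\big). \tag{2.2}
$$

### 2.2 Search cost and stable frameworks

Let $\pi$ be a law on $\mathbb R^r$ with finite second moment. Let $y=\beta+z$, where $\beta\sim\pi$ and $z$ is an independent standard Gaussian vector. For a codebook $C=(c_1,\dots,c_K)$, let $q_C(y)$ be the centre nearest to $y$, and put
$$
W(C)=\mathbb E|y-q_C(y)|^2,\qquad D(C)=\mathbb E\langle z,q_C(y)\rangle .
$$
The worst-case search cost is
$$
\Lambda(r,K)=\sup\{D(C):\ \pi\text{ as above},\ C\text{ minimizes }W\}.
$$

For distinct centres, let $F_{ij}$ be the set of points whose nearest centres are exactly $c_i$ and $c_j$. A *framework* consists of:

- distinct centres $c_1,\dots,c_K\in\mathbb R^r$, with positive weights $w_i$ summing to one;
- numbers $a_{ij}=a_{ji}\ge0$ for $i\ne j$;
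- a point $y_{ij}=y_{ji}\in F_{ij}$ for each *edge*, meaning each pair with $a_{ij}>0$.

Its *mass* is $\sum_{i<j}a_{ij}$. Write $\ell_{ij}=|c_j-c_i|$, $\nu_{ij}=(c_j-c_i)/\ell_{ij}$ and $v_{ij}=(y_{ij}-c_i)/\ell_{ij}$. Then
$$
v_{ij}-v_{ji}=\nu_{ij},\qquad |v_{ij}|=|v_{ji}|,\qquad\langle v_{ij},\nu_{ij}\rangle=\tfrac12 . \tag{2.3}
$$
The framework is *stable* if, for all $u_1,\dots,u_K\in\mathbb R^r$,
$$
\sum_{i<j}a_{ij}\big(\langle v_{ij},u_i\rangle-\langle v_{ji},u_j\rangle\big)^2\le\sum_iw_i|u_i|^2 . \tag{2.4}
$$

**Proposition 1.** *$\Lambda(r,K)$ is the supremum of the masses of stable frameworks with $K$ centres in $\mathbb R^r$.*

Inequality (2.4) is an averaged form of the nonnegativity of Pollard's Hessian. Taking all $u_i$ equal, and summing over an orthonormal basis of the span of the $\nu_{ij}$, gives the elementary ceiling $\Lambda\le\rho$.

## 3 Theoretical Justifications

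### 3.1 Technical conditions

**Condition 1.** The numbers $p,s,r,K$ are fixed and $m\to\infty$. The empirical law of the columns of $\mathbf B^*$ converges, weakly and in second moment, to a law $\pi$ with finite second moment.

**Condition 2.** For every $m$, $\|\mathbf B^*\|_{2,0}\le s$ and $\operatorname{rank}(\mathbf B^*)\le r$.

Neither condition assumes a group structure or a unique optimal clustering. Under Condition 1, the within-group dispersion $\bar\gamma=\lim P_{km}(\mathbf B^*)/m$ exists, and it may be arbitrarily large.

### 3.2 Main results

**Theorem 1.** *Fix an integer $k\ge1$ and let $\rho=\min(r,K)$.*

*(a) If $\rho\to\infty$ and $K=o(\rho^{k+1})$, then $\limsup\Lambda(r,K)/\rho\le k/(k+1)$.*

*(b) If $\rho>k$ and $K\ge\binom\rho k$, then $\Lambda(r,K)\ge\frac{k}{k+1}(\rho-k)$.*

*Consequently, if $\rho\to\infty$ and $\binom\rho k\le K=o(\rho^{k+1})$, then*
$$
\Lambda(r,K)=\Big\{\frac{k}{k+1}+o(1)\Big\}\rho .
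$$

For example, raising $K$ from $r$ to $r^{1.99}$ leaves the worst case at $r/2$ to first order, while $K=r^2$ raises it to $2r/3$.

The upper bound comes from rotating the centres. Stability makes each step of a random walk on the edges nearly orthogonal to any direction chosen in advance. With only $o(\rho^{k+1})$ possible endpoints, the endpoint can therefore be correlated with at most $k$ steps. We deduce that most edges at a typical centre have cosine at least about $(2k)^{-1/2}$ with a single axis. Moving each centre by a common infinitesimal rotation of its axis then gains the factor $1+1/k$ in (2.4).

**Theorem 2.** *Fix $\lambda\in(0,\infty]$.*

*(a) Under Condition 1, $\limsup_m \operatorname{df}(\widehat{\mathbf B}_\lambda)/m\le(1-\alpha)r+\alpha\Lambda(r,K)$.*

*(b) For every $\varepsilon>0$, some sequence satisfying Conditions 1 and 2 has $\liminf_m\operatorname{df}(\widehat{\mathbf B}_\lambda)/m\ge(1-\alpha)r+\alpha\Lambda(r,K)-\varepsilon$.*

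SRRR uses $r$ degrees of freedom per response in this limit. On the $k$-th step of the staircase, with $K\ge r$, the saving that fusion can guarantee is therefore asymptotic to $\alpha r/(k+1)$.

**Theorem 3.** *Let $\mathcal R_m(\widehat{\mathbf B})=m^{-1}\mathbb E\|\widehat{\mathbf B}-\mathbf B^*\|_F^2$ and $\tau^*=2\{r-\Lambda(r,K)\}$. Under Conditions 1 and 2, $\mathcal R_m(\widehat{\mathbf B}_0)\to r$.*

*(a) If $0<\tau\le\tau^*$, every sequence satisfying these conditions has*
$$
\limsup_m\mathcal R_m(\widehat{\mathbf B}^{(\tau)})\le r-(\tau^*-\tau)\min\{1,\tau/(r+\bar\gamma)\}.
$$

*(b) If $\tau>\tau^*$, some such sequence has $\liminf_m\mathcal R_m(\widehat{\mathbf B}^{(\tau)})>r$.*

Counting only the $Kr$ coordinates of the centres would suggest the classical safe range $\tau\le2r$. When $\binom rk\le K=o(r^{k+1})$, the true endpoint is asymptotic to $2r/(k+1)$. By Theorem 1(b), even the classical choice $\tau=r$ is unsafe once $r\ge9$ and $K\ge\binom r2$.

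**Remark 1.** The worst case requires a large dispersion. For an optimal $C$, put $\Delta^2=\mathbb E|q_C(y)-\beta|^2$. Then $\Delta^2=W-r+2D\le\bar\gamma+2D$. For $t>0$, the mean of $\exp\{t\langle z,q_C-\beta\rangle-t^2|q_C-\beta|^2/2\}$ is at most $K$, so Jensen's inequality gives $D^2\le2\Delta^2\log K$. Hence
$$
D\le4\log K+\sqrt{2\bar\gamma\log K}.
$$
The theorems thus describe what can be guaranteed when homogeneity may fail. Theorem 3(b) determines the sign of the excess risk, which can be small compared with $r$.

## 4 An Extremal Example

This section proves Theorem 1(b). In the example, most responses load on $k$ of $\rho$ covariates. A few load on $k+1$ covariates and lie on the boundary between two groups. Cohen-Addad et al. (2022) use the same incidence geometry to prove hardness of clustering.

Let $e_1,\dots,e_\rho$ be coordinate vectors. Take as centres the indicator vectors $\mathbf 1_S$ of the $k$-subsets of $\{1,\dots,\rho\}$, each with weight $w=\binom\rho k^{-1}$. Join $S$ and $S'$ when $|S\cup S'|=k+1$, with a common coefficient $a$, and put
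$$
y_{SS'}=\mathbf 1_{S\cap S'}+(1-\varepsilon)\mathbf 1_{S\triangle S'} .
$$
This point lies in $F_{SS'}$ for $0<\varepsilon<1$.

For a $(k+1)$-set $T$ and $b\in T$, put $x_{T,b}=\langle e_b,u_{T\setminus\{b\}}\rangle$. These are distinct coordinates of $u$. At $\varepsilon=0$, the left side of (2.4) equals
$$
\frac a2\sum_T\sum_{\{b,b'\}\subset T}(x_{T,b}-x_{T,b'})^2\le\frac{a(k+1)}2\sum_S|u_S|^2 .
$$
So every $a<2w/(k+1)$ gives a stable framework once $\varepsilon$ is small. The masses approach
$$
\frac{2w}{k+1}\binom{\rho}{k+1}\binom{k+1}2=\frac{k(\rho-k)}{k+1}.
$$
If $K>\binom\rho k$, add distant centres with no edges and arbitrarily small weights, and scale $a$ and $w$ down by a common factor. Proposition 1 completes the proof. ∎

Table 1 evaluates the resulting bounds. The last column is the bound of Remark 1 under exact homogeneity.

**Table 1.** Bounds for $r=100$.

| $k$ | $K$ | $\Lambda$ is at least | $\tau^*$ is at most | $4\log K$ |
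|---|---|---|---|---|
| 1 | 100 | 49.5 | 101.0 | 18.4 |
| 2 | 4,950 | 65.3 | 69.4 | 34.0 |
| 3 | 161,700 | 72.7 | 54.5 | 48.0 |

## 5 Discussion

With many Gaussian responses and orthogonal design, the worst-case cost of searching for polynomially many groups changes to first order only at integer powers of the rank, once $K\ge r$. The same quantity determines the safe range of James–Stein fusion.

Several questions remain. Theorem 1 does not describe the transition when $K$ is of order $r^k$ but below $\binom rk$, for $k\ge2$. Its upper bound uses compactness and gives no rate of convergence. We have not treated $r$ and $K$ growing together with $m$, correlated designs, generalized linear models, or the output of iterative algorithms.

## Appendix A. Proof of Proposition 1

The first lemma combines Stein's boundary formula with the second variation of Pollard (1982). We include the short argument to avoid extra regularity conditions.

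**Lemma A.1.** *Every optimal codebook $C$ carries a stable framework of mass $D(C)$.*

*Proof.* The vector $y$ has a positive continuous density $f$. Hence the optimal centres are distinct, and each is the mean of its Voronoi cell $V_i$. Put $w_i=\mathbb P(y\in V_i)$ and $a_{ij}=\ell_{ij}\int_{F_{ij}}f$, using surface measure. The divergence theorem, applied conditionally on $\beta$, gives
$$
\mathbb E[z\,1\{y\in V_i\}]=-\sum_j\nu_{ij}\int_{F_{ij}}f .
$$
Therefore $D(C)=\sum_{i<j}a_{ij}$.

Move each $c_i$ to $c_i+\varepsilon u_i$. With the old cells, the cost rises by $\varepsilon^2\sum w_i|u_i|^2$. For $x\in F_{ij}$, put
$$
T(x)=\{\langle x-c_i,u_i\rangle-\langle x-c_j,u_j\rangle\}/\ell_{ij}.
$$
At $x+\varepsilon t\nu_{ij}$, the squared distances to the two new centres differ by $2\varepsilon\ell_{ij}\{t-T(x)\}+O(\varepsilon^2)$. Over any compact part of $F_{ij}$, reassigning the points with $t$ between $0$ and $T(x)$ saves $\varepsilon^2\ell_{ij}\int T^2f+o(\varepsilon^2)$. Optimality and monotone convergence give
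$$
\sum_{i<j}\ell_{ij}\int_{F_{ij}}T^2f\le\sum_iw_i|u_i|^2 .
$$
In particular, $f$ has a finite second moment on each face. Let $y_{ij}$ be the mean of the normalized restriction of $f$ to $F_{ij}$. It lies in $F_{ij}$ by convexity, and Jensen's inequality yields (2.4). ∎

Multiplying all $a_{ij}$ by a number slightly below one makes (2.4) strict for $u\ne0$. The next lemma, with $p=r$, therefore completes the proof of Proposition 1.

**Lemma A.2.** *Consider a strictly stable framework of mass $S>0$ in $\mathbb R^r\subseteq\mathbb R^p$, and let $C_R=(Rc_i)_i$. There are finitely supported laws $\pi_R$ on $\mathbb R^r$ with the following property, where $W$ and $D$ are computed in $\mathbb R^p$. As $R\to\infty$, uniformly over codebooks with $W(C)\le W(C_R)$, we have $D(C)\to S$ and $W(C)\to\infty$.*

*Proof.* Let $\phi_0=(2\pi)^{-1/2}$. For each edge, give mass $a_{ij}/(R\phi_0\ell_{ij})$ to $Ry_{ij}$. Divide the remaining mass, in proportions $w_i$, among the points $Rc_i-b_i$, where $2\phi_0w_ib_i=\sum_ja_{ij}v_{ij}$.

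We have $W(C_R)=O(R)$. So any codebook under consideration can be labelled as $(Rc_i+u_i)_i$ with $|u|=O(\sqrt R)$. The event $|z|>\sqrt R$ has exponentially small probability. Outside it, an observation from $Rc_i-b_i$ is assigned to $i$, and one from $Ry_{ij}$ is assigned to $i$ or $j$. The squared distance from $Ry_{ij}+z$ to centre $i$ is
$$
R^2\ell_{ij}^2|v_{ij}|^2+2R\ell_{ij}\langle v_{ij},z-u_i\rangle+|z-u_i|^2 ,
$$
and the first term is the same for $j$.

Use $2\min(x,x')=x+x'-|x-x'|$. The choice of $b_i$ cancels the terms linear in $u$, leaving
$$
W(C)-W(C_R)=\sum_iw_i|u_i|^2-\sum_{i<j}\frac{a_{ij}}{\phi_0}\big(\mathbb E|Z-T_{ij}|-\mathbb E|Z|\big)+O\Big(\frac{1+|u|^2}R\Big).
$$
Here $Z\sim N(0,1)$ and $T_{ij}=\langle v_{ij},u_i\rangle-\langle v_{ji},u_j\rangle$. Since $\mathbb E|Z-x|-\mathbb E|Z|\le\phi_0x^2$, strict stability forces $u\to0$.

In the limit, $Ry_{ij}+z$ is thus assigned to $j$ exactly when $\langle\nu_{ij},z\rangle>0$. Its contribution to $D(C)$ tends to $(a_{ij}/\phi_0)\mathbb EZ_+=a_{ij}$. The other atoms contribute $o(1)$. Finally, each edge contributes a positive multiple of $R$ to $W(C)$. ∎

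## Appendix B. Proof of Theorem 1(a)

In this appendix the letters $n,p,s$ are freed from their regression meanings. Take a sequence of stable frameworks with $\rho\to\infty$ and $K=o(\rho^{k+1})$. Projecting the $y_{ij}$ onto the affine hull of the centres preserves the framework conditions and stability. We may therefore assume $r=\rho$.

### B.1 A random walk and local coordinates

Put $p_{ij}=a_{ij}/(4rw_i)$. Taking only one $u_i$ nonzero in (2.4) gives
$$
\sum_jp_{ij}\langle v_{ij},x\rangle^2\le|x|^2/(4r). \tag{B.1}
$$
Thus $\sum_jp_{ij}|v_{ij}|^2\le1/4$. Since $|v_{ij}|\ge1/2$, also $\sum_jp_{ij}\le1$. The measure $w_ip_{ij}$ on ordered edges is symmetric, and a set of measure $\varepsilon$ carries mass at most $4r\varepsilon$.

Edges with $|v_{ij}|>M$ carry mass at most $r/M^2$, and deleting edges preserves stability. So we may assume $|v_{ij}|\le M$ for a fixed $M$.

Set $d_0=0$ and $d_t=d_{t-1}+t(1+d_{t-1})$. For all $i$ simultaneously, we build nested subspaces $H_i^t$ of dimension $\min(d_t,r)$, with projections $P_i^t$. We require $H_i^t$ to contain every eigenvector of $\sum_jp_{ij}(\nu_{ij}\nu_{ij}^\top+P_j^{t-1})$ with eigenvalue above $1/t$. This is possible because that matrix has trace at most $1+d_{t-1}$. Then
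$$
\sum_jp_{ij}\big(\langle\nu_{ij},x\rangle^2+|P_j^{t-1}x|^2\big)\le|x|^2/t\qquad\text{for }x\perp H_i^t. \tag{B.2}
$$
Let $Q_t$ project $\ell^2(\mathbb N)$ onto its first $d_t$ coordinates. Choose linear isometries $\iota_i:\mathbb R^r\to\ell^2(\mathbb N)$ with $\iota_iP_i^t=Q_t\iota_i$ for all $t$.

### B.2 Stars and their limits

Fix $N$. A *star* is a tuple $\Sigma=(i;j_1,\dots,j_N)$, with repetitions allowed, of positive weight $\mu(\Sigma)=w_i\prod_lp_{ij_l}$. For $0<\eta<1/2$, call it *bad* if
$$
\Big|N^{-1}\sum_l\nu_{j_li}\Big|\le(2k)^{-1/2}-\eta\qquad\text{or}\qquad\min_l|v_{ij_l}|^2\le\tfrac12-\eta .
$$

**Lemma B.1.** *For fixed $N$ and $\eta$, the total weight of bad stars tends to zero.*

The proof occupies the rest of B.2 and the next two subsections. Suppose the lemma fails. By symmetry, along a subsequence the bad stars with $\ell_{ij_1}\le\dots\le\ell_{ij_N}$ have weight bounded below. Give such a star the *label*
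$$
A_l=\iota_{j_l}\iota_i^*,\qquad g_l=\iota_i\nu_{j_li},\qquad g_l'=\iota_{j_l}\nu_{ij_l},\qquad\theta_{l'l}=\ell_{ij_{l'}}/\ell_{ij_l}\quad(l'\le l).
$$
Labels consist of contractions, vectors in the unit ball and numbers in $[0,1]$. With the weak operator and weak vector topologies, this space is compact and metrizable. Along a further subsequence, the image measures converge to a nonzero measure $\bar\mu$.

By (B.1) and symmetry, for fixed $t$ and $\delta>0$, all stars outside a set of weight $o(1)$ satisfy
$$
|P_i^tv_{ij_l}|\le\delta\quad\text{and}\quad|P_{j_l}^tv_{j_li}|\le\delta\qquad\text{for all }l. \tag{B.3}
$$
For these stars, (2.3) gives $|Q_tg_l|\le|v_{ij_l}|+\delta$. Pass to the limit, and then let $t\to\infty$ and $\delta\to0$. It follows that $\bar\mu$-almost every label satisfies
$$
\Big|N^{-1}\sum_lg_l\Big|\le(2k)^{-1/2}-\eta\qquad\text{or}\qquad\min_l|g_l|^2\le\tfrac12-\eta. \tag{B.4}
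$$
Almost every label also satisfies $\theta_{aa}=1$ and $\theta_{ab}\theta_{bc}=\theta_{ac}$.

Now consider the *strong* topology, in which vectors converge in norm and both $A_l$ and $A_l^*$ converge strongly. It is separable and metrizable. Its open sets are Borel for the weak topology, because norms are weakly lower semicontinuous. We can therefore fix a label with the properties above, all of whose strong neighbourhoods have positive $\bar\mu$-measure.

### B.3 A walk remembers at most $k$ steps

Consider a closed walk $o_0=0,o_1,\dots,o_n=0$ on the tree with centre $0$ and leaves $1,\dots,N$. Suppose step $u$ uses the edge to leaf $l$. Put
$$
(\Gamma_u,f_u,f'_u)=\begin{cases}(A_l,g_l,g_l')&\text{if the step goes outward,}\\(A_l^*,g_l',g_l)&\text{if it goes inward.}\end{cases}
$$
Also put $\theta_u=\theta_{l\bar l}$, where $\bar l$ is the largest leaf visited. Define
$$
\zeta_{s,u}=\Gamma_u\cdots\Gamma_{s+1}f_s'\quad(s\le u),\qquad\omega_s=\frac{\theta_s}2-\sum_{u=s+1}^n\theta_u\langle f_u,\zeta_{s,u-1}\rangle .
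$$

**Lemma B.2.** *At most $k$ indices $s$ have $(\zeta_{s,n},\omega_s)\ne(0,0)$.*

*Proof.* Repeat the walk $2k+2$ times, obtaining $n'$ steps, and extend the definitions of $\Gamma_u,f_u,f'_u,\theta_u$ and $\zeta_{s,u}$. Fix a small $\delta>0$. We construct a path in a framework that imitates this longer walk.

*Step 1: a family of stars.* Mark the quantities of a variable label by $\circ$. Require, for all relevant indices, that each of
$$
|\Gamma_u^\circ\zeta_{s,u-1}-\zeta_{s,u}|,\qquad|f_u^\circ-f_u|,\qquad|f_u'^{\circ}-f_u'|,\qquad|\theta_u^\circ-\theta_u|
$$
be less than $\delta$. This defines a strong neighbourhood of the fixed label. Inserting $Q_t$ in the three vector norms gives a larger set, which is weakly open.

Take the sorted stars that have labels in this larger set and satisfy (B.3). Let $L(\Sigma)$ be the length of the $\bar l$-th edge. Keep only the heaviest residue class of $\lfloor\delta^{-1}\log L\rfloor$ modulo $\lceil\delta^{-2}\rceil$, and call the resulting family $\mathcal S$.

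By the portmanteau theorem, $\mu(\mathcal S)\ge b$ for all large $r$, with a constant $b>0$ *that does not depend on $t$*. Any two values of $\log L$ on $\mathcal S$ differ by at most $\delta$ or by at least $\delta^{-1}-\delta$.

*Step 2: a random path.* Write $\Sigma(0)$ for the centre of a star and $\Sigma(l)$ for its $l$-th leaf. Given a vertex $i_{u-1}$, draw a star $\Sigma_u$ with $\Sigma_u(o_{u-1})=i_{u-1}$, with probability $\mu(\Sigma_u)/w_{i_{u-1}}$. Set $i_u=\Sigma_u(o_u)$. The process stops with any remaining probability. Since $w_ip_{ij}$ is symmetric, the probability of moving from $i$ to $j$ is at most $p_{ij}$.

We make $L_u=L(\Sigma_u)$ monotone by pruning, in the spirit of Graham and Kleitman (1973). Put $\varepsilon=b/(2n')$ and $\mathcal S_{n'}=\mathcal S$. Let $\mathcal S_u$ consist of those $\Sigma\in\mathcal S_{u+1}$ with
$$
\mu\{\Sigma'\in\mathcal S_{u+1}:\ \Sigma'(o_u)=\Sigma(o_u),\ L(\Sigma')\le L(\Sigma)\}\ge\varepsilon w_{\Sigma(o_u)} .
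$$
The discarded stars with $\Sigma(o_u)=i$ weigh at most $\varepsilon w_i$, as one sees from the one with largest $L$. Hence $\mu(\mathcal S_0)\ge b/2$. Start at the centre of a star in $\mathcal S_0$. With probability at least $\varepsilon^{n'}$, all $n'$ stars are drawn from $\mathcal S$ and $L_1\ge\dots\ge L_{n'}$.

Write $v_u,\nu_u,\ell_u$ for the quantities of the ordered edge $(i_{u-1},i_u)$. For $t>n'$, consider two further properties.

1. For all $s<u$, the vector $x=(I-P_{i_{u-1}}^{t-u+1})v_s$ satisfies $|\langle\nu_u,x\rangle|\le\delta$ and $|P_{i_u}^{t-u}x|\le\delta$.
2. For every vertex $j$, there are at most $k$ indices $s$ for which the projection of $v_s$ onto $H_j^t+\mathbb R(c_j-c_{i_{s-1}})$ has norm above $\delta$.

By (B.2) and Markov's inequality, property 1 is violated with probability at most $n'^2M^2/\{(t-n')\delta^2\}$. For fixed $j$, the subspace in property 2 is known before step $s$. So (B.1), successive conditioning and a union bound show that property 2 is violated with probability at most
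$$
K\binom{n'}{k+1}\Big(\frac{d_t+1}{4r\delta^2}\Big)^{k+1}.
$$
This tends to zero because $K=o(r^{k+1})$.

Choose $t$ so large that the first probability is below $\varepsilon^{n'}/2$ and that $|(I-Q_{t-n'})\zeta_{s,u}|\le\delta$ for all $s\le u$. Then choose $r$ large. Some path has all the stated properties.

*Step 3: comparison with the label.* Let $\xi_{s,u}=\iota_{i_u}P_{i_u}^{t-u}v_s$. By (2.3) and (B.3), $|\xi_{s,s}-\zeta_{s,s}|\le3\delta$. With $\circ$ now referring to $\Sigma_u$, property 1 says that
$$
|\xi_{s,u}-Q_{t-u}\Gamma_u^\circ\xi_{s,u-1}|\le\delta,\qquad|\langle v_s,\nu_u\rangle+\langle f_u^\circ,\xi_{s,u-1}\rangle|\le\delta .
$$
Each $\xi_{s,u}$ lies in the range of $Q_t$. Induction on $u$ therefore gives
$$
\xi_{s,u}=\zeta_{s,u}+O(\delta)\quad(s\le u),\qquad\langle v_s,\nu_u\rangle=-\langle f_u,\zeta_{s,u-1}\rangle+O(\delta)\quad(s<u). \tag{B.5}
$$
The constants depend only on $n'$ and $M$.

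*Step 4: changes of scale.* Let $\delta\to0$ along a sequence for which all ratios $\ell_s/\ell_u$ and $L_{u+1}/L_u$ converge in $[0,\infty]$. By Steps 1 and 2, $L_{u+1}/L_u$ tends to $0$ or $1$. Call $u$ a *drop* in the first case. Call step $s$ *dominant* if all later steps have length $o(\ell_s)$.

For a dominant step, $(c_{i_{n'}}-c_{i_{s-1}})/\ell_s=\nu_s+o(1)$, while $\langle v_s,\nu_s\rangle=1/2$. By property 2, there are at most $k$ dominant steps.

Suppose step $u_1$ uses the edge $\bar l$, and $u_2\ge u_1$ is a drop. We have $\ell_{u_1}=L_{u_1}$, and $\ell_u\le L_u$ for all $u$. So the last $s$ with $\lim\ell_s/\ell_{u_1}>0$ lies in $[u_1,u_2]$ and is dominant. If copies $2,4,\dots,2k+2$ of the walk all contained a drop, there would be $k+1$ dominant steps. Hence some copy contains none.

Renumber the steps of that copy as $1,\dots,n$, and let $j=i_n$. Then $\ell_u/L_1\to\theta_u$. By (B.5),
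$$
\liminf|P_j^tv_s|\ge|\zeta_{s,n}|,\qquad\langle v_s,c_j-c_{i_{s-1}}\rangle/L_1\to\omega_s .
$$
Since $|c_j-c_{i_{s-1}}|\le nL_1$, property 2 proves the lemma. ∎

### B.4 From finite memory to an axis

Apply Lemma B.2 to a long walk back and forth along one edge $l$. Outward steps have $\zeta_{s,n}=A_l^*(A_lA_l^*)^qg_l'$ for various $q\ge0$. These are all nonzero unless $A_l^*g_l'=0$. Hence $A_l^*g_l'=0$, and in the same way $A_lg_l=0$. Then $\omega_s=\frac12-|g_l|^2$ at every inward step except the last. Therefore
$$
A_lg_l=0,\qquad A_l^*g_l'=0,\qquad|g_l|^2=\tfrac12. \tag{B.6}
$$

Put $G_l=A_l^*A_l$. For a word $l_1\cdots l_n$ with largest letter $\bar l$, call position $s$ *active* if at least one of
$$
G_{l_n}\cdots G_{l_{s+1}}g_{l_s},\qquad\theta_{l_s\bar l}|g_{l_s}|^2-\sum_{u>s}\theta_{l_u\bar l}\langle g_{l_u},G_{l_{u-1}}\cdots G_{l_{s+1}}g_{l_s}\rangle \tag{B.7}
$$
is nonzero. By (B.6), these are the quantities of Lemma B.2 for the inward steps of the walk that visits $l_1,\dots,l_n$ in turn. So no word has more than $k$ active positions.

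The next lemma applies alternating projections under a finiteness hypothesis. That idea is borrowed from Chevalier and Hrushovski (2021), although we use none of their results.

**Lemma B.3.** *Let $G_1,\dots,G_N$ be positive semidefinite contractions of a Hilbert space, with $G_lg_l=0$ and $|g_l|^2\le1/2$. Let $\theta_{ab}\in[0,1]$, for $a\le b$, satisfy $\theta_{aa}=1$ and $\theta_{ab}\theta_{bc}=\theta_{ac}$. If no word has more than $k\ge0$ active positions, then some $h$ satisfies $|h|^2\le k/2$ and $\langle h,g_l\rangle\ge|g_l|^2$ for all $l$.*

*Proof.* We use induction on $N$. If $N=0$ or $k=0$, take $h=0$.

Repeat each letter of a word $q$ times, and consider the last copy of each. Since $G_lg_l=0$, this gives (B.7) with $G_l^q$ in place of $G_l$. As $q\to\infty$, $G_l^q$ converges strongly to an orthogonal projection $\Pi_l$ with $\Pi_lg_l=0$. A position that is active in the limit is active for large $q$. We may therefore assume $G_l=\Pi_l$.

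Let $J=\Pi_l\Pi_{l'}$. The alternating word $l\,l'\,l\cdots l$ with $k+1$ copies of $l$ shows that $J^kg_l=0$. Now $J^k=(JJ^*)^{k-1}J$, and $JJ^*$ is injective on the range of $J$. Thus
$$
\Pi_l\Pi_{l'}g_l=0\qquad\text{for all }l,l'. \tag{B.8}
$$

Let $l>1$. In a long word $l\,1\,l\,1\cdots$, some $l$ followed by at least two letters is inactive. By (B.7) and (B.8),
$$
\theta_{1l}\langle g_1,g_l\rangle=|g_l|^2-|\Pi_1g_l|^2. \tag{B.9}
$$
If the right side is zero, then $g_l$ lies in the range of $\Pi_1$, so $\langle g_1,g_l\rangle=0$. Otherwise $0<\theta_{1l}\le1$. In both cases,
$$
\langle g_1,g_l\rangle\ge|g_l|^2-|\Pi_1g_l|^2. \tag{B.10}
$$

On the range of $\Pi_1$, consider the smaller system $\tilde G_l=\Pi_1\Pi_l\Pi_1$ and $\tilde g_l=\Pi_1g_l$, for $l\ge2$. By (B.8), $\tilde G_l\tilde g_l=0$. Its quantities (B.7) for the word $l_1\cdots l_n$ equal those of the original system at the letters $l_s$ of the word $l_1\,1\,l_2\,1\cdots l_n\,1$. This is immediate for the vectors. For the scalars, the first inserted $1$ after $l_s$ changes $\theta_{l_s\bar l}|g_{l_s}|^2$ into $\theta_{l_s\bar l}|\tilde g_{l_s}|^2$, by (B.9) and $\theta_{1\bar l}=\theta_{1l_s}\theta_{l_s\bar l}$. The later inserted letters contribute zero, because $\Pi_1\Pi_{l_u}g_1=0$.

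So words of the smaller system have at most $k$ active positions. If $g_1\ne0$, the final inserted $1$ is itself active, and they have at most $k-1$. Let $\tilde h$ be the vector supplied by induction, and put $h=g_1+\tilde h$. The two summands are orthogonal, so $|h|^2\le k/2$ and $\langle h,g_1\rangle=|g_1|^2$. For $l>1$, add (B.10) to $\langle\tilde h,g_l\rangle\ge|\Pi_1g_l|^2$. ∎

For our fixed label, (B.6) and Lemma B.3 give $|g_l|^2=1/2$ for all $l$, and
$$
\Big|N^{-1}\sum_lg_l\Big|\ge\frac{1/2}{\sqrt{k/2}}=(2k)^{-1/2}.
$$
This contradicts (B.4) and proves Lemma B.1. ∎

### B.5 Rotating the centres

Fix a small $\eta>0$, an integer $N\ge\eta^{-2}$, and $\chi=(2k)^{-1/2}-2\eta>\eta$. Call a vertex $i$ *exceptional* if
$$
\sum_jp_{ij}1\{\langle e,\nu_{ji}\rangle<\chi\}\ge\eta\qquad\text{for every unit vector }e.
$$
At such a vertex, choose leaves one at a time and put $S_l=\sum_{l'\le l}\nu_{j_{l'}i}$. Stars of total weight at least $w_i\eta^N$ satisfy $\langle S_l,\nu_{j_{l+1}i}\rangle\le\chi|S_l|$ for all $l<N$. For these stars, $|S_{l+1}|^2\le(|S_l|+\chi)^2+1$. By induction $|S_N|\le\chi N+\sqrt N$, so they are bad. Lemma B.1 now shows that exceptional vertices have total weight $o(1)$.

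At every other vertex, choose a unit vector $e_i$ that violates the displayed inequality. At exceptional vertices, choose $e_i$ arbitrarily. Put $x_{ij}=\langle v_{ij},e_i\rangle$. Call an edge *good* if both of its orientations satisfy
$$
\langle e_i,\nu_{ji}\rangle\ge\chi,\qquad|x_{ij}|\le\eta,\qquad|v_{ij}|^2>\tfrac12-\eta .
$$
By the choice of $e_i$, by (B.1), and by Lemma B.1 with $N=1$, the remaining edges carry mass at most $4r\{\eta+o(1)\}$.

Apply (2.4) with $u_i=\Omega e_i$, and sum over the $\binom r2$ elementary antisymmetric matrices $\Omega$, which have one entry $1$ and one entry $-1$. These satisfy
$$
\sum_\Omega\langle v,\Omega e\rangle\langle v',\Omega e'\rangle=\langle v,v'\rangle\langle e,e'\rangle-\langle v,e'\rangle\langle e,v'\rangle .
$$
Together with (2.3), this gives $\sum_{i<j}a_{ij}\Psi_{ij}\le r-1$. Here $\Psi_{ij}$ is a sum of squares, equal to
$$
1+2(1-\langle e_i,e_j\rangle)\big(|v_{ij}|^2-\tfrac12\big)-x_{ij}^2-x_{ji}^2+2\big(\langle e_i,\nu_{ji}\rangle+x_{ij}\big)\big(\langle e_j,\nu_{ij}\rangle+x_{ji}\big).
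$$
On good edges,
$$
\Psi_{ij}\ge1-4\eta-2\eta^2+2(\chi-\eta)^2=1+1/k-O(\eta).
$$
The total mass is therefore at most $r\{k/(k+1)+O(\eta)+o(1)\}$. Let $\eta\to0$ and then $M\to\infty$, and apply Proposition 1. ∎

## Appendix C. Proofs of Theorems 2 and 3

**Passage to the limit.** The argument follows Pollard (1981). Let $\mathcal U$ be the compact family of $r$-dimensional subspaces that are supported on at most $s$ coordinates. A matrix is feasible in (2.1) exactly when its columns lie in some $U\in\mathcal U$. Minimizing over each column gives
$$
\hat\beta_j=(1-\alpha)P_U\tilde\beta_j+\alpha q_C(\tilde\beta_j).
$$
Here $U\in\mathcal U$ and $C\subset U$ minimize the average, over $y=\tilde\beta_1,\dots,\tilde\beta_m$, of
$$
(1-\alpha)\operatorname{dist}^2(y,U)+\alpha\operatorname{dist}^2(y,C). \tag{C.1}
$$

Under Condition 1, the empirical law of $(\beta_j^*,z_j)$ converges in probability to $\pi\otimes N(0,\mathbf I_p)$ in the quadratic Wasserstein distance. We work along subsequences where this convergence is almost sure. The square root of (C.1) is 1-Lipschitz in $y$, uniformly in $(U,C)$. So the empirical minimizers form a minimizing sequence for the population criterion.

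Along a further subsequence, the subspaces converge, and each centre converges or escapes to infinity. Suppose $\alpha>0$. By Fatou's lemma, the limiting subspace and the surviving centres minimize the population criterion. Since $P_Uy$ has a density on $U$, fewer than $K$ distinct centres cannot be optimal. Thus all centres converge to distinct limits, which form an optimal codebook for $P_U\beta+P_Uz$ in $U$.

Voronoi boundaries are null sets, so the empirical averages below converge to their population values. These averages are uniformly integrable, because all our estimators have Frobenius norm at most $2\|\widetilde{\mathbf B}\|_F$. Bounds on all subsequential limits therefore pass to expectations.

**Proof of Theorem 2.** Every limit of $m^{-1}\sum_j\langle z_j,\hat\beta_j\rangle$ has the form $(1-\alpha)r+\alpha D(C)$, with $D(C)\le\Lambda(r,K)$. This proves (a).

For (b), take a strictly stable framework with mass close to $\Lambda$, placed in $U_0=\mathbb R^r\times\{0\}$. Let the columns of $\mathbf B^*$ lie in $U_0$ and have the limiting law $\pi_R$ of Lemma A.2. For every $U\in\mathcal U$,
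$$
\mathbb E\operatorname{dist}^2(y,U)=p-r+\mathbb E\operatorname{dist}^2(\beta,U), \tag{C.2}
$$
which is smallest at $U_0$. Comparison with $(U_0,C_R)$ shows that every population minimizer has $W(C)\le W(C_R)$. Lemma A.2 with $R$ large gives the claim. ∎

**Proof of Theorem 3.** By Condition 2 and compactness, $\pi$ is supported on a member of $\mathcal U$. By (C.2), every limit $U$ of the SRRR subspaces then contains the support of $\pi$. The limiting SRRR loss is thus $\mathbb E|P_Uz|^2=r$.

Apply the limit argument to the $K$-means clustering of the columns of $\widehat{\mathbf B}_0$. Along subsequences, its centres converge to an optimal codebook $C$ for $y=\beta+P_Uz$. Compute $W$ and $D$ in $U$, and put $\alpha_\tau=\min(1,\tau/W)$. The limiting loss of (2.2) is
$$
\mathbb E\big|P_Uz-\alpha_\tau\{y-q_C(y)\}\big|^2=r-\alpha_\tau\{2(r-D)-\alpha_\tau W\}. \tag{C.3}
$$
Now $D\le\Lambda$, $\alpha_\tau W\le\tau$ and $W\le r+\bar\gamma$. This proves (a).

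For (b), choose $D_0<\Lambda$ with $\tau>2(r-D_0)$. We have $\Lambda>0$, since a single edge with a small coefficient is stable. By Lemma A.2, there is a law $\pi_R$ on $\mathbb R^r$ all of whose optimal codebooks have $D\ge D_0$ and $W>\tau$. Use it as the limiting law of the columns. Any limiting $U$ is isometric to $\mathbb R^r$ by a map that fixes the support of $\pi_R$. So (C.3) is at least
$$
r+\frac{\tau}{W}\{\tau-2(r-D_0)\}>r .\qquad∎
$$
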